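# Optimal Confidence Intervals for the Critical Quantile in Feature-based Newsvendor with Unknown Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box order quantity can be corrected on held-out data, but the decision maker also needs to know how far it may remain from the critical quantile. The interval of Cao (2024) requires a gap function, which limits how fast the model bias varies, and two margin functions, which limit the demand mass near the quantile. We determine the optimal width when the margins are unknown. Our interval covers the critical quantile on all but a prescribed fraction of contexts, under arbitrary features and arbitrary demand noise. It narrows automatically when the predictor is better than the gap function suggests. We prove matching upper and lower bounds for every concave gap function. The answer differs from that for mean regression: the exponent of the optimal rate is a step function of the coverage level and of the ratio of the two margins, with steps located by Chebyshev polynomials. For confidence balls around a $\beta$-Hölder bias in dimension $d>2\beta$, the classical radius $n^{-2\beta/(4\beta+d)}$ is unattainable whenever the two margins differ. The optimal radius is $n^{-\beta/(\beta+d)}\exp\{-(a+o(1))\sqrt{\log n}\}$, and we identify $a$.

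## 1. Introduction

In the feature-based newsvendor problem, the best order is a conditional quantile of demand, called the critical quantile. It is usually predicted by a model that may be misspecified. Cao (2024) corrects the prediction with residuals pooled from nearby contexts, and asks how to attach a confidence interval to the result.

Theorem 4 of that paper gives an interval in terms of a gap function and two margin functions. The paper notes that these functions may be unknown, and proposes estimates of them without a guarantee. Some bound on the gap is indispensable, since otherwise no valid interval can shrink (Medarametla and Candès 2021). Such a bound will be conservative in practice, and a good predictor will have a far more regular bias than it allows. Two questions follow. First, how much can the data narrow the interval when the predictor is good? Second, what is the cost of not knowing the margins?

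Existing theory suggests simple answers. In mean regression, pairs of nearby observations suffice to check a predictor. Without contexts, order-statistic intervals adapt to unknown margins. One would therefore expect pairs to suffice here, and the margins to be irrelevant.

Both expectations fail, because an order can miss the critical quantile in two ways. Its local service level may be wrong, which pairs can detect. Alternatively, the service level may be almost exactly right while almost no demand falls between the order and the quantile. To exclude this, one must show that few neighborhoods have vanishing demand density, although most neighborhoods contain no observation near the quantile. When noise depends on the context, ordinary variation of the density can conceal these neighborhoods. Exposing them requires groups of $2m$ nearby observations, for an explicit integer $m$.

### 1.1. Our Contributions

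(I) *Optimal width.* We determine the minimax width up to constants, uniformly over the sample size, the assumed gap function and the actual gap function (Theorem 2). The lower bound excludes only a discrete set of coverage levels at which the exponent can jump.

(II) *An adaptive procedure.* One procedure attains this width without knowing the margins, the actual gap or the feature distribution. Its finite-sample coverage requires only the assumed gap (Theorem 1).

(III) *The price of unknown margins.* This price can be polynomial in the sample size, although estimating the quantile requires no knowledge of the margins (Corollary 1 and Proposition 1).

(IV) *Confidence balls.* The same effect changes the rate in the standard $L^2$ formulation of adaptive inference. We find the new exponent and the constant in its subpolynomial correction (Theorem 3).

## 2. Literature Review

*Data-driven Newsvendor and Local Calibration.* Ban and Rudin (2019) and Besbes et al. (2023) study the cost of feature-based decisions, and Chen and Ma (2024) relate margins to regret without features. Our model is that of Cao (2024). Min et al. (2026) and Conrad et al. (2026) bound the conditional coverage error of localized conformal prediction under density assumptions. Those bounds concern prediction sets and involve unknown distributional constants. We ask what accuracy the data themselves can certify.

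*Adaptive Confidence Sets.* Pointwise intervals cannot adapt to unknown smoothness (Low 1997). Coverage of most contexts is studied by Hall and Horowitz (2013) and Cai et al. (2014), and we adopt such a criterion. For $L^2$ balls, Juditsky and Lambert-Lacroix (2003), Cai and Low (2006) and Robins and van der Vaart (2006) establish the benchmark $n^{-2\beta/(4\beta+d)}$, which permits adaptation from smoothness $\beta$ to $2\beta$. Aronow and Lopatto (2026) obtain adaptive sets in binary regression with a rough design density. Lee and Barber (2021) obtain the related width $N^{1/4}/\sqrt n$ for a conditional mean on $N$ contexts. Our sample splitting and pair statistics come from this literature.

*Inference for Quantiles.* Paul and Kuchibhotla (2024) analyze margin-free intervals for a single median. Jang and Candès (2023) give distribution-free intervals for the quantile of a locally averaged distribution. To our knowledge, the optimal adaptive width for the conditional quantile itself, with unknown margins, was not known.

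*Support Size and Moments.* The extremal problem in Lemma 1 is classical (Karlin and Studden 1966). Raskhodnikova et al. (2009) combine moment matching with the rarity of multiway collisions to prove lower bounds for support size. Wu and Yang (2019) solve that problem using Chebyshev polynomials. We borrow these tools and show that such a problem governs inference on the critical quantile.

## 3. Model

### 3.1. Problem Setup

Let $q^*_\alpha(x)$ be the conditional $\alpha$-quantile of demand $Y$ given the context $X=x\in[0,1]^d$, where $\alpha\in(0,1)$ is the critical ratio. We condition on a predictor $\hat q$ trained on separate data. The calibration data are $n$ i.i.d. pairs $(X_i,S_i)$ with scores $S_i=Y_i-\hat q(X_i)$.

Write $\mu$ for the law of $X$ and $F_x$ for the conditional distribution function of $S$. The bias is
$$b(x)=q^*_\alpha(x)-\hat q(x)=\inf\{t:F_x(t)\ge\alpha\}.$$
An interval for $b(x)$ becomes one for $q_\alpha^*(x)$ after adding $\hat q(x)$. A *gap function* is a nondecreasing concave map $\kappa:(0,1]\to[0,2]$.

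**Assumption 1 (Gap).** $|b|\le1$, and $|b(x)-b(x')|\le\kappa(\|x-x'\|_\infty)$ for all $x\ne x'$.

**Assumption 2 (Margins).** For all $x$ and $0<\Delta\le\Delta_0$, both $F_x(b(x)+\Delta)-\alpha$ and $\alpha-F_x(b(x)-\Delta)$ lie in $[c_2\Delta,c_1\Delta]$.

Here $0<c_2\le c_1$ and $c_2\Delta_0<\min\{\alpha,1-\alpha\}$. These are the linear margins in Proposition 1 of Cao (2024), imposed near the quantile. Noise may otherwise depend arbitrarily on the context.

Let $\mathcal P(\kappa)$ contain all joint laws satisfying Assumption 1, and fix $\delta,\eta\in(0,1/6)$. A possibly randomized procedure returning functions $L\le U$ is **valid** if
$$\mathbb P\big(\mu\{b>U\}\le\delta\ \text{ and }\ \mu\{b<L\}\le\delta\big)\ge1-\eta\qquad\text{for every law in }\mathcal P(\kappa).$$
Thus each limit fails on at most a fraction $\delta$ of contexts. In particular, the critical quantile of a new context is covered with probability at least $1-2\delta-\eta$.

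We measure width on a more favorable class. Fix a density $f$ with $0<f_-\le f\le f_+<\infty$. For a gap function $\kappa_0\le\kappa$, let $\mathcal Q(\kappa_0)$ contain the laws in $\mathcal P(\kappa_0)$ that have feature density $f$ and satisfy Assumption 2. The case $\kappa_0=0$ is a constant bias. The optimal width is
$$W_n(\kappa,\kappa_0)=\inf_{\text{valid }(L,U)}\ \sup_{\mathcal Q(\kappa_0)}\ \mathbb E\int(U-L)\,d\mu .$$

For $N\in\mathcal N=\{1,2^d,4^d,\dots\}$, the *$N$-grid* divides $[0,1]^d$ into $N$ equal cubes. We write $\kappa[N]=\kappa(N^{-1/d})$, and $\operatorname{avg}$ for the unweighted average over cells. Define
$$e_n(\kappa_0)=\min_{N\in\mathcal N}\Big\{\kappa_0[N]+\sqrt{\frac Nn}\Big\},\qquad
\tau_k=\tau_{n,k}(\kappa)=\min_{N\in\mathcal N}\Big\{\kappa[N]+\frac{N^{1/4}}{\sqrt n}+\frac{N^{1-1/(2k)}}{n}\Big\}.$$
Let $N_k$ attain the second minimum. Both quantities are at least $n^{-1/2}$.

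### 3.2. Preliminary: A Moment Problem

For $c_1>c_2$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and set
$$\vartheta=\log\frac{\sqrt{c_1}+\sqrt{c_2}}{\sqrt{c_1}-\sqrt{c_2}},\qquad \delta_k=\frac1{\cosh^2(k\vartheta)},\qquad Q_k(p)=\delta_k\,\mathrm{Ch}_k\Big(\frac{c_1+c_2-2p}{c_1-c_2}\Big)^2 .$$

**Lemma 1.**

(i) $Q_k(p)=\prod_{i=1}^k(1-p/r_i)^2$ with all $r_i\in[c_2,c_1]$, and $Q_k\le\delta_k$ on $[c_2,c_1]$.

(ii) For $k\ge0$ and $\bar p>c_1$, there are finitely supported probability measures $\nu$ on $[c_2,c_1]$ and $\nu'$ on $[0,\bar p]$ whose moments agree through order $2k+1$, and for which $\nu'\{0\}\ge(1-c_1/\bar p)\delta_k$.

Thus $\delta_k$ is the mass at zero that moments through order $2k+1$ can conceal. Define the **collision order**
$$m=\min\{k\ge1:\delta_k<\delta\}.$$
Call $\delta$ *regular* if it equals no $\delta_k$. When $c_1=c_2$, put $m=1$ and $Q_1(p)=(1-p/c_1)^2$, and call every $\delta$ regular.

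## 4. Calibration with Collision Certificates

### 4.1. Algorithm

The procedure calibrates on a coarse grid and checks a proposed width on a fine grid. A *certificate* $\theta=(Q,g,H,J)$ consists of:

- the square $Q(p)=\sum_jq_jp^j$ of a rational polynomial of degree $k\ge1$;
- a positive rational-valued function $g$, constant on the cells of some grid, which serves as a guess of the feature density;
- a positive integer $H$ and a power of two $J\ge1$.

We require
$$(1-p)_+Q(p)+H(\min g)\,p^2\ge1\qquad\text{for all }p\ge0.\tag{1}$$
Fix an enumeration $\theta_1,\theta_2,\dots$ of the certificates.

Put $n'=n/4$. Take disjoint *pilot* and *test* samples with independent Poisson$(n')$ sizes. For $\sqrt J\tau_k\le T\le1$, **Test$(\theta,T)$** has three steps.

*Step 1 (Calibrate).* Let $M$ be the largest element of $\mathcal N$ not exceeding $nT^2/J$. On each cell of the $M$-grid, let $\tilde b$ be the empirical $\alpha$-quantile of the pilot scores, clipped to $[-1,1]$. Use zero on empty cells.

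*Step 2 (Count).* Let $N$ be the larger of $N_k$ and the largest element of $\mathcal N$ not exceeding $nT^2$. For a cell $A$ of the $N$-grid, let $g_A$ be the average of $g$ and $n_A$ the number of test points. Put
$$Z_i=\mathbf 1\{S_i\le\tilde b(X_i)\}-\alpha,\qquad\lambda=\min\{1,\ n'T(\min g)/N\}.$$
Define the windows $I^+=(0,T]$ and $I^-=(-T,0]$. Let $K_A^\pm$ count the test points in $A$ with $S_i-\tilde b(X_i)\in I^\pm$, each retained independently with probability $\lambda N/(n'Tg_A)$.

*Step 3 (Check).* Put $\psi(j)=j!\,q_j\lambda^{-j}$, which is zero for $j>2k$. Compute
$$\hat G^\pm=\operatorname{avg}\Big[g_A\psi(K^\pm_A)+\frac{HN^2}{n'^2T^2}\sum_{\substack{i\ne j\\X_i,X_j\in A}}Z_iZ_j+H\Big(\frac{N^2n_A(n_A-1)}{n'^2}-\frac{2g_ANn_A}{n'}+g_A^2\Big)\Big].$$
The test passes if both $\hat G^+$ and $\hat G^-$ are at most $\delta-1/H$.

The first term looks for cells with no demand near the order. The second checks local service levels, and the third checks the guess $g$.

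**Lemma 2.** There is a constant $C_\theta$, depending only on $\theta$ and $d$, with the following property. Fix a law in $\mathcal P(\kappa)$ and condition on the pilot sample. If $\mu\{b>\tilde b+2T\}>\delta$ or $\mu\{b<\tilde b-2T\}>\delta$, then Test$(\theta,T)$ passes with probability at most $C_\theta\tau_k/T$.

For the certificate $\theta_l$, set $\Lambda_l=\max\{\sqrt J,\,2^lC_{\theta_l}/\eta\}$.

> **Algorithm 1: Calibration with Collision Certificates**
>
> 1. Draw the two sample sizes. If their sum exceeds $n$, return $[-1,1]$.
> 2. For each $l\le n$, run Test$(\theta_l,T)$ for $T=1/J,1/(2J),\dots$ while $T\ge\Lambda_l\tau_k$, stopping at the first failure.
> 3. Return $[\tilde b-2T,\tilde b+2T]$ from a passed test with the smallest $T$. If no test passed, return $[-1,1]$.

### 4.2. Statistical Guarantees

**Theorem 1 (Coverage).** Algorithm 1 is valid for every $n$ and every gap function $\kappa$.

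No margin, moment or density condition is needed for coverage. The next theorem is our main result.

**Theorem 2 (Optimal Width).** Let $\delta$ be regular. There are constants $0<c<C$, depending only on $(d,\alpha,\delta,\eta,c_1,c_2,\Delta_0,f)$, such that for all $n$ and all gap functions $\kappa_0\le\kappa$,
$$c\,\{e_n(\kappa_0)+\tau_{n,m}(\kappa)\}\ \le\ W_n(\kappa,\kappa_0)\ \le\ C\,\{e_n(\kappa_0)+\tau_{n,m}(\kappa)\}.$$
Algorithm 1 attains the upper bound without knowing $\kappa_0,c_1,c_2,\Delta_0$ or $f$. The upper bound does not require regularity of $\delta$.

The first term is the cost of learning the bias, and depends on the actual gap. The second is the cost of certifying the result, and depends on the assumed gap. The case $\kappa=0$ gives $n^{-1/2}$. The case $\kappa=2$, which imposes no smoothness, gives a nonvanishing width.

Every law used in the lower bound has a bounded conditional density and satisfies Assumption 2 for some positive constants. The difficulty comes from not knowing those constants.

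## 5. Quality vs. Quantity of Data for Inference

### 5.1. The Price of Unknown Margins

Balancing the terms of Theorem 2 gives the following rates.

**Corollary 1.** Let $\delta$ be regular, $\kappa(\xi)=\xi^\beta$ with $0<\beta\le1$, and $D=d/\beta$. Then
$$W_n(\kappa,0)\asymp n^{-1/s},\qquad s=\max\Big\{2+\frac D2,\ 1+D-\frac D{2m}\Big\}.$$
If $\kappa_0(\xi)=\xi^{\beta_0}$ with $\beta\le\beta_0\le1$, then $W_n(\kappa,\kappa_0)\asymp n^{-1/\max\{s,\,2+d/\beta_0\}}$.

The width therefore matches the estimation rate exactly when $\beta_0\le2\beta$ and $d/\beta_0\ge D-1-D/(2m)$. The first condition is the classical one. The second is new, and the next result identifies its source.

**Proposition 1.**

(i) If validity is required only for laws in $\mathcal P(\kappa)$ that satisfy the lower margin bounds with known $c_2,\Delta_0$, the optimal width is of order $e_n(\kappa_0)+\tau_{n,1}(\kappa)$.

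(ii) If coverage with probability $1-\eta$ is required at every context and every law in $\mathcal P(\kappa)$, the worst-case expected width on $\mathcal Q(0)$ is at least of order $e_n(\kappa)$.

By (i), collisions beyond pairs are needed only because the margins are unknown. By (ii), the conditional criterion of Cao (2024) cannot reward a good predictor with a faster rate.

**Example.** Take ten features, a Lipschitz gap, a constant actual bias and $\delta=0.025$. Width $T$ requires a sample of order $T^{-s}$, with $s$ as follows.

| Setting | $m$ | $s$ |
|---|---|---|
| Known margins | – | $7$ |
| Unknown margins, $c_1/c_2=1$ | 1 | $7$ |
| Unknown margins, $c_1/c_2=2$ | 2 | $17/2$ |
| Unknown margins, $c_1/c_2=4$ | 3 | $28/3$ |
| Unknown margins, $c_1/c_2=10$ | 4 | $39/4$ |
| Coverage at every context | – | at least $12$ |

### 5.2. Confidence Balls

The effect persists without a tolerance $\delta$. Suppose $X$ is known to be uniform. Call a ball $(\hat b,\hat R)$ valid if $\mathbb P(\|b-\hat b\|_2\le\hat R)\ge1-\eta$ for every law in $\mathcal P(\kappa)$ with uniform features. Let $R_n$ be the infimum of the numbers $R$ for which some valid ball satisfies $\mathbb P(\hat R\le R)\ge1-\eta$ throughout $\mathcal Q(0)$.

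**Theorem 3 (Optimal Radius).** Let $\kappa(\xi)=\xi^\beta$ with $0<\beta\le1$. If $d>2\beta$ and $c_1>c_2$, then
$$R_n=n^{-\beta/(\beta+d)}\exp\Big\{-(1+o(1))\frac{\sqrt{2\vartheta\beta d\log n}}{\beta+d}\Big\}.$$

This radius is polynomially larger than $n^{-2\beta/(4\beta+d)}$, however close $c_1/c_2$ is to one. A ball must also control rare large errors, so the relevant collision order grows like $\sqrt{\log n}$.

## 6. Concluding Remarks

Learning the critical quantile and certifying it call for different pooling regions. With context-dependent noise and unknown margins, certification contains a support-size problem, which changes the optimal rate.

The results have three limitations. Algorithm 1 is designed to establish the rate, and its constants are large. The bounds are minimax, with least favorable noise that varies on a finer scale as $n$ grows. Finally, they concern the location of the quantile rather than the newsvendor loss. The exact rate at the levels $\delta=\delta_k$ remains open.

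## Appendix A. Proof of Lemma 1

Part (i) follows from $\cosh\vartheta=(c_1+c_2)/(c_1-c_2)$, the identity $\mathrm{Ch}_k(\cosh t)=\cosh kt$, and the identity $\mathrm{Ch}_k(\cos t)=\cos kt$.

For (ii), choose $z_1<\dots<z_{2k+1}$ in $[c_2,c_1]$ with $Q_k(z_j)=\delta_k$ for odd $j$ and $Q_k(z_j)=0$ for even $j$. Add $z_0=0$ and $z_{2k+2}=\bar p$. The divided difference on these nodes annihilates polynomials of degree at most $2k+1$, and its weights alternate in sign.

Normalize the absolute weights on the odd nodes to obtain $\nu$, and on the even nodes to obtain $\nu'$. The two normalizing constants agree, so the moments match. Integrating $Q_k(p)$ and $pQ_k(p)$ gives
$$\nu'\{0\}+\nu'\{\bar p\}Q_k(\bar p)=\delta_k,\qquad \bar p\,\nu'\{\bar p\}Q_k(\bar p)\le c_1\delta_k .$$
The claim follows. ∎

## Appendix B. Coverage

We analyze two independent Poisson samples. Algorithm 1 agrees with this idealization except on an event of probability at most $2/n$, on which it returns an interval that always covers.

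### B.1. Proof of Lemma 2

Condition on the pilot sample and write $\tau=\tau_k$. Constants here depend only on $\theta$ and $d$. Define
$$a_A=N\mu(A),\qquad u_A=N\,\mathbb E[Z\mathbf 1\{X\in A\}],\qquad p_A^\pm=\frac{N\,\mathbb P(X\in A,\ S-\tilde b(X)\in I^\pm)}{Tg_A}.$$
Fix a sign and omit it. The count $K_A$ is Poisson$(\lambda p_A)$, so $\mathbb E\psi(K_A)=e^{-\lambda p_A}Q(p_A)$. Hence $\mathbb E\hat G=G=\operatorname{avg}G_A$, where
$$G_A=g_Ae^{-\lambda p_A}Q(p_A)+Hu_A^2/T^2+H(a_A-g_A)^2\ge0 .$$

*The mean bounds the missed mass.* Call $A$ *bad* if it contains a point with $b>\tilde b+2T$ for the sign $+$, or $b<\tilde b-2T$ for the sign $-$. On $A$, the function $\tilde b$ is constant and $b$ varies by at most $\kappa[N_k]\le T$.

For the sign $+$, a bad cell therefore has $b>\tilde b+T$ throughout. Thus $F_x(\tilde b+T)\le\alpha$ on $A$, which gives $u_A+Tg_Ap_A\le0$. For the sign $-$, we have $F_x(\tilde b-T)\ge\alpha$ on $A$, which gives $u_A-Tg_Ap_A\ge0$. In both cases,
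$$A\text{ bad}\ \Longrightarrow\ g_Ap_A\le|u_A|/T.\tag{2}$$
Since $e^{-\lambda p}\ge(1-p)_+$, condition (1) shows that a bad cell has $G_A\ge g_A+H(a_A-g_A)^2\ge a_A-1/(4H)$. Consequently,
$$\mu(\text{bad cells})\le G+1/(4H).\tag{3}$$

*Variance.* Distinct cells are independent. Because $1+p^{2k}\le C(1+Q(p))$,
$$\mathbb E\psi(K_A)^2=e^{-\lambda p_A}\sum_jq_j^2\,j!\,\lambda^{-j}p_A^j\le C\lambda^{-2k}\big(1+e^{-\lambda p_A}Q(p_A)\big).\tag{4}$$
For a Poisson process with intensity $\Pi$, the sum $\sum_{i\ne j}z_iz_j$ has variance $4(\int z\,d\Pi)^2\int z^2d\Pi+2(\int z^2d\Pi)^2$. So the estimate of $u_A^2$ has variance at most
$$4u_A^2a_AN/n'+2a_A^2N^2/n'^2.\tag{5}$$
Poisson moments give the same expression for the estimate of $(a_A-g_A)^2$, with $a_A-g_A$ in place of $u_A$. Now use $\operatorname{avg}u_A^2\le T^2G$, $\operatorname{avg}(a_A-g_A)^2\le G$ and $T\le1$ to get
$$\operatorname{Var}\hat G\le C(1+G)\Big[\frac1{N\lambda^{2k}}+\frac N{(nT^2)^2}+\frac{\max_Aa_A}{nT^2}\Big].$$

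We have $N\ge2^{-d}nT^2$ and $\tau^2\ge1/n$, and either $N=N_k$ or $N\le nT^2$. In both cases $N/(nT^2)^2\le(\tau/T)^2$. Also,
$$\frac1{N\lambda^{2k}}\le\frac1N+C\frac{N^{2k-1}}{(nT)^{2k}}\le C(\tau/T)^2,$$
since the last fraction is at most $(\tau/T)^{2k}$ in the first case and at most $1/n$ in the second. Therefore
$$\operatorname{Var}\hat G\le C(1+G)\Big[(\tau/T)^2+\frac{\max_Aa_A}{nT^2}\Big].\tag{6}$$
Finally, $\max_Aa_A\le\max g+\sqrt{NG}$ and $\sqrt N/(nT^2)\le\tau/T$. Thus $\operatorname{Var}\hat G\le C(1+G)^2\tau/T$.

If the missed mass exceeds $\delta$, then (3) gives $G-\delta+1/H\ge3/(4H)$. It follows that $G-\delta+1/H\ge(1+G)/(4H)$. Chebyshev's inequality completes the proof. ∎

### B.2. Proof of Theorem 1

Given the pilot sample, all candidate intervals are fixed. For a given $l$, an interval with excessive missed mass can be returned only if the first such interval in the sequence passes its test. By Lemma 2, this has probability at most $C_{\theta_l}/\Lambda_l\le\eta2^{-l}$. Sum over $l$. ∎

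## Appendix C. Proof of the Upper Bound in Theorem 2

Fix a law in $\mathcal Q(\kappa_0)$. We may take $f_-$ and $f_+$ rational. We consider only functions $g$ with values in $[f_-,f_+]$, and $J\ge2/\Delta_0$, so that $T\le\Delta_0/2$.

**Step 1: effect of the pilot error.** Put $E_A=\sup_A|b-\tilde b|/T$ and $\omega_A=E_A+|a_A-g_A|$. Assumption 2 implies $|F_x(b(x)+t)-\alpha|\le C|t|$ for all real $t$.

For $x\in A$, the ratio $\{F_x(\tilde b+T)-F_x(\tilde b)\}/T$ lies within $CE_A$ of $[c_2,c_1]$. When $E_A\le1$, this follows from Assumption 2 at $\Delta=T+\tilde b-b(x)\in[0,2T]$. When $E_A>1$, it follows from the preceding global bound. The left window is treated in the same way. Averaging over $A$ gives
$$|u_A|\le CTE_A,\qquad\operatorname{dist}(p_A^\pm,[c_2,c_1])\le C\omega_A.\tag{7}$$

**Step 2: choice of the certificate.** Slightly rescale and perturb the square root of $Q_m$. This yields a rational square $Q$ of degree $2m$ with $Q(0)>1$ and $\delta':=\max_{[c_2,c_1]}Q<\delta$.

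Choose $H$ so large that (1) holds with $f_-$ in place of $\min g$, and $\delta'+3/H<\delta$. By (7),
$$G^\pm\le\delta'+C\operatorname{avg}(\omega_A+\omega_A^{2m}),$$
where $C$ does not depend on $g$ or $J$. Jensen's inequality gives $\operatorname{avg}|a_A-g_A|^{2m}\le\int|f-g|^{2m}$. Hence there is $\varepsilon>0$ such that
$$\int|f-g|^{2m}\le\varepsilon\ \text{ and }\ \operatorname{avg}E_A^{2m}\le\varepsilon\quad\Longrightarrow\quad G^\pm\le\delta-2/H.\tag{8}$$
Dyadic step functions are dense in $L^{2m}$, so we may fix $g$ satisfying the first condition.

**Step 3: accuracy of the pilot.** For a cell $B$ of the $M$-grid, let $\zeta_B$ be the distance from $\tilde b$ to $[\inf_Bb,\sup_Bb]$. These variables are independent and at most two.

Given $j$ pilot points in $B$, Hoeffding's inequality and the lower margin bound $\mathbb P(\zeta_B>z)$ by $2e^{-cjz^2}$ for $0<z\le2$. Averaging over the Poisson count gives
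$$\mathbb P(\zeta_B>z)\le2e^{-cnz^2/M}.\tag{9}$$
Since $n/M\ge J/T^2$, the average of $(\zeta_B/T)^{2m}$ has mean at most $CJ^{-m}$ and variance at most $C/M$.

Suppose $T\ge\sqrt J\,e_n(\kappa_0)$. A minimizer in the definition of $e_n(\kappa_0)$ is at most $ne_n(\kappa_0)^2\le nT^2/J$, and hence at most $M$. Thus $\kappa_0[M]\le T/\sqrt J$, and $E_A\le J^{-1/2}+\zeta_B/T$ for $A\subset B$. For a sufficiently large fixed $J$, Chebyshev's inequality yields
$$\mathbb P(\operatorname{avg}E_A^{2m}>\varepsilon)\le C/M\le C'(\tau_m/T)^2.\tag{10}$$

**Step 4: expected width.** The chosen certificate is some $\theta_l$, with $l$ independent of $n,\kappa,\kappa_0$. The cases $n<l$ are absorbed into the constant. Put $T_*=\max\{\Lambda_l\tau_m,\sqrt Je_n(\kappa_0)\}$. The width never exceeds four, so we may assume $T_*\le1/J$.

Since $a_A\le f_+$, equations (6), (8) and (10) show that the test at any dyadic $T\in[T_*,1/J]$ fails with probability at most $C(\tau_m/T)^2$. If none of these tests fails, the width is at most $8T_*$. If the first failure is at $T$, the width is at most $8JT$. Hence the expected width is at most
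$$8T_*+C\sum_{\text{dyadic }T\ge T_*}\tau_m^2/T+4/n\le C'T_* .\qquad∎$$

## Appendix D. Proof of the Lower Bound in Theorem 2

Fix a valid procedure. Let $\varepsilon>0$ be a small constant, and let $c_*>0$ be small relative to $\varepsilon$. Neither depends on $n,\kappa,\kappa_0$.

**Bumps.** On a cell $A$ of side $r=N^{-1/d}$, put
$$\varphi_A(x)=\mathbf 1_A(x)\min\{1,\operatorname{dist}(x,\partial A)/(\varepsilon'r)\},\qquad\varepsilon'=\varepsilon/(2df_+).$$
The *core* $\{\sum_A\varphi_A=1\}$ has mass at least $1-\varepsilon$. For $|\sigma_A|\le1$, the function $b_\sigma=T\sum_A\sigma_A\varphi_A$ changes by at most $(2T/\varepsilon')\min\{1,\xi/r\}$ over distance $\xi$. Concavity gives $\kappa(\xi)\ge\kappa(r)\min\{1,\xi/r\}$. Thus $b_\sigma$ satisfies Assumption 1 when $T\le c_*\kappa[N]$, and likewise for $\kappa_0$.

**Shifted laws.** Choose $B_0$ with $\Delta_0<B_0<\min\{\alpha,1-\alpha\}/c_2$. Let the score density $\pi$ equal $c_2$ on $[-B_0,B_0]$. Spread the masses $\alpha-c_2B_0$ and $1-\alpha-c_2B_0$ uniformly over the adjacent left and right unit intervals.

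For a uniformly small function $b$, define $P_b$ by moving mass $c_2b(x)$ from the left interval to the right. Then $F_x(t)=\alpha+c_2(t-b(x))$ on $[-B_0,B_0]$, so the bias is $b$ and Assumption 2 holds. Moreover, $dP_b/dP_0=1+b(x)\chi(s)$, where $\chi$ is bounded and has mean zero under $\pi$.

**Step 1: learning.** Take $T=c_*\min\{\kappa_0[N],\sqrt{N/n}\}$ and independent uniform signs $\sigma_A$. Each $P_{b_\sigma}$ belongs to $\mathcal Q(\kappa_0)$. Flipping one sign has $\chi^2$-divergence at most $CT^2/N$ per observation. It therefore changes the sample law by at most $\varepsilon$ in total variation.

At a core point, an interval shorter than $2T$ cannot cover both signs. Averaging over signs, data and a new context gives
$$2\delta+\eta\ge\mathbb P(\text{miss})\ge\tfrac12\{\mathbb P(U-L<2T)-2\varepsilon\}.$$
Since $2\delta+\eta<1/2$, we obtain $W_n\ge cT$.

**Step 2: undetected shifts.** Take $T=c_*\min\{\kappa[N],N^{1/4}/\sqrt n\}$. We use the second-moment method of Ingster and Suslina (2003). Under $P_0^n$, the likelihood ratio of the mixture of $P_{b_\sigma}^n$ has second moment
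$$\mathbb E_{\sigma,\sigma'}\Big(1+T^2\int\chi^2\pi\ \sum_A\sigma_A\sigma_A'\int\varphi_A^2d\mu\Big)^n\le\cosh(CnT^2/N)^N\le e^{C'n^2T^4/N}.$$
So the mixture is within $\varepsilon$ of $P_0^n$ in total variation.

The event $\mu\{L\le0\le U,\ U-L<T\}>2\delta+\varepsilon$ violates the coverage requirement for every $b_\sigma$. Its probability under $P_0$ is therefore at most $\eta+\varepsilon$. Validity under $P_0$ now gives $\mu\{U-L\ge T\}\ge1-4\delta-\varepsilon$ with probability at least $1-2\eta-\varepsilon$. Hence $W_n\ge cT$.

The same argument with the constant biases $\pm c_*/\sqrt n$ gives $W_n\ge c/\sqrt n$.

**Step 3: undetected flat cells.** Take $T=c_*\min\{\kappa[N],N^{1-1/(2m)}/n\}$. We again claim $W_n\ge cT$. If $m=1$ or $N\le f_+/\varepsilon^3$, this follows from Step 2, so assume otherwise.

Regularity gives $\delta_{m-1}>\delta$. Apply Lemma 1(ii) with $k=m-1$ and $\bar p$ so large that $w:=\nu'\{0\}>\delta$. This choice is made before that of $\varepsilon$.

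Put $\Gamma=2\bar p/c_2$, and note that $\Gamma T\le B_0$ for small $c_*$. For $p\in[0,\bar p]$, define
$$\pi_p(s)=\begin{cases}p,&|s|\le T,\\(c_2\Gamma-p)/(\Gamma-1),&T<|s|\le\Gamma T,\\ \pi(s),&|s|>\Gamma T.\end{cases}$$
This density is affine in $p$, and its distribution function $F$ has $F(0)=\alpha$. If $p\in[c_2,c_1]$, it has quantile zero and satisfies Assumption 2. Indeed, $|F(\pm t)-\alpha|/t$ lies between $c_2$ and $p$ for $0<t\le B_0$.

Assign the density $\pi_{p_A}$ to cell $A$. Let $\mathbb P_\nu$ and $\mathbb P_{\nu'}$ be the laws obtained by drawing the $p_A$ independently from $\nu$ and from $\nu'$. The first is a mixture over $\mathcal Q(0)$.

*The mixtures are close.* Call an observation *central* if $|S_i|\le\Gamma T$. A cell with $j$ central observations has a likelihood of degree at most $j$ in $p_A$. The two mixture densities therefore coincide unless some cell has at least $2m$ central observations. Their total variation distance is at most
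$$N(CnT/N)^{2m}\le(Cc_*)^{2m}\le\varepsilon,\tag{11}$$
where $C=2c_2\Gamma f_+$.

*Flat cells can hide either sign.* Let $\mathcal Z$ be the union of the cells with $p_A=0$, and put $b^\pm=\pm T\sum_{A\subset\mathcal Z}\varphi_A$. On these cells, $F_x=\alpha$ throughout $[-T,T]$.

Mix each conditional law, with weight $\varepsilon/n$, with the uniform law on $[b^\pm(x)-\alpha,\ b^\pm(x)+1-\alpha]$. The result has quantile exactly $b^\pm(x)$ and belongs to $\mathcal P(\kappa)$. It also satisfies Assumption 2 with other positive constants. The sample law changes by at most $\varepsilon$. Validity thus implies that, with $\mathbb P_{\nu'}$-probability at least $1-2\eta-2\varepsilon$,
$$\mu\{U<b^+\}+\mu\{L>b^-\}\le2\delta.\tag{12}$$

*Short intervals miss too often.* Partition the contexts into
$$\mathcal E_0=\{U<0\text{ or }L>0\},\qquad\mathcal E_1=\{-T<L\le0\le U<T\},$$
and the remainder $\mathcal E_2$, on which $U-L\ge T$. The left side of (12) is at least $\mu(\mathcal E_0)+2\mu(\mathcal E_1\cap\text{core}\cap\mathcal Z)$.

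The cells containing a central observation have expected total mass at most $CnT/N\le\varepsilon^2$. Their mass is therefore at most $\varepsilon$ with probability at least $1-\varepsilon$.

Given the data and the procedure's randomization, the other cells belong to $\mathcal Z$ independently with probability $w$. Their contribution to $\mu(\mathcal E_1\cap\text{core}\cap\mathcal Z)$ has conditional variance at most $f_+/N\le\varepsilon^3$. Hence, with probability at least $1-2\varepsilon$,
$$\mu(\mathcal E_1\cap\text{core}\cap\mathcal Z)\ge w\mu(\mathcal E_1)-3\varepsilon.$$
Together with (12), this gives
$$2\delta\ge\min\{1,2w\}\,(1-\mu(\mathcal E_2))-6\varepsilon .$$
Since $\min\{1,2w\}>2\delta$, we get $\mu(\mathcal E_2)\ge c$. This event depends only on the data and the randomization. By (11), it has $\mathbb P_\nu$-probability at least $1-2\eta-5\varepsilon$. Therefore $W_n\ge cT$.

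**Step 4: choice of the grid.** Let $s(N)$ be either $\sqrt{N/n}$ or $N^{1/4}/\sqrt n+N^{1-1/(2m)}/n$. Then $s(1)\le2/\sqrt n$ and $s(2^dN)\le2^ds(N)$. For any gap function $\kappa'$, consider the first $N$ with $\kappa'[N]\le s(N)$, and its predecessor if there is one. This shows
$$\min_N\{\kappa'[N]+s(N)\}\le4/\sqrt n+2^{d+1}\sup_N\min\{\kappa'[N],s(N)\}.$$
Apply this to $\kappa_0$ with the first choice of $s$, and to $\kappa$ with the second. Steps 1–3 bound both right sides by $CW_n$. ∎

## Appendix E. Proof of Proposition 1

(i) Steps 1 and 2 of Appendix D use only laws satisfying Assumption 2 with the given constants. With Step 4, they give the lower bound.

For the upper bound, take $k=1$ and $J\ge1/\Delta_0$. Delete the $\psi$ term from $\hat G$ and divide the second term by $c_2^2$. In a bad cell, the known margin gives $|u_A|\ge c_2Ta_A$, and hence
$$a_A\le Hu_A^2/(c_2T)^2+1/(4H).$$
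So (3) still holds. The rest of Appendices B and C applies with $\delta'=0$ and with $C_\theta$ allowed to depend on $c_2$.

(ii) Take $T=c_*\min\{\kappa[N],\sqrt{N/n}\}$. For $x$ in the core of $A$, the laws $P_0^n$ and $P^n_{T\varphi_A}$ are within $\varepsilon$ in total variation. Under $P_0$, the interval at $x$ thus contains both $0$ and $T$ with probability at least $1-2\eta-\varepsilon$. The constant bias $c_*/\sqrt n$ is treated in the same way. Integrate over $x$ and apply Step 4 of Appendix D. ∎

## Appendix F. Proof of Theorem 3

Put $D=d/\beta>2$, $\ell=\log n$, $t_n=n^{-1/(1+D)}$ and $a=\sqrt{2\vartheta D}/(1+D)$. We must show that $R_n=t_ne^{-(a+o(1))\sqrt\ell}$.

### F.1. Lower Bound

Use the construction in Step 3 of Appendix D with $\bar p=2c_1$, now taking
$$m=\Big\lceil\frac{\sqrt{D\ell/(2\vartheta)}}{1+D}\Big\rceil .$$
Lemma 1 gives $w\ge e^{-2m\vartheta}/2$, and the constant in (11) does not depend on $m$. Let $N$ be the smallest element of $\mathcal N$ with $N^{1+1/D-1/(2m)}\ge n$, and take $T=c_*N^{-1/D}$. Then the gap condition and (11) both hold.

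With $\mathbb P_{\nu'}$-probability at least $1-2\eta-2\varepsilon$, a valid ball contains both $b^+$ and $b^-=-b^+$. Its radius is then at least $\|b^+\|_2$. Since $Nw\to\infty$, we have $\|b^+\|_2\ge T\sqrt w/2$ with probability tending to one.

By (11), for large $n$,
$$\mathbb P_\nu(\hat R\ge T\sqrt w/2)\ge1-2\eta-4\varepsilon>\eta.$$
Thus $R_n\ge T\sqrt w/2$. Since $T\asymp n^{-1/(1+D-D/(2m))}$ and $\ell/m^2=O(1)$,
$$\log R_n\ge-\frac\ell{1+D}-\frac{D\ell}{2m(1+D)^2}-m\vartheta-O(1)=\log t_n-a\sqrt\ell-O(1).$$

### F.2. Upper Bound

Fix $\varepsilon\in(0,1)$, and put $y_0=(1-\varepsilon)a\sqrt\ell$ and $R=t_ne^{-y_0}$. Use the two Poisson samples, with $\tilde b$ the clipped empirical quantile of the whole pilot sample.

Consider the $O(\ell)$ widths $T=R,2R,4R,\dots$ not exceeding $\min\{1,\Delta_0/2\}$. For each, let $N_T$ be the smallest element of $\mathcal N$ with $N_T\ge T^{-D}$. We use the notation of Section 4.1 and Appendix B on this grid, with $g_A=a_A=1$. Since $\kappa[N_T]\le T$, implication (2) holds.

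Because $2+D/2<1+D$, there is $\gamma>0$ such that
$$(\sqrt{N_R}+\ell^2)/n=o(R^2n^{-2\gamma}).\tag{13}$$
Under $\mathcal Q(0)$, equation (9) gives $|\tilde b-b|\le\ell/\sqrt n$ with probability tending to one. On this *good event*, (7) and (13) show that $u_A^2\le C\ell^2/n$ and that every $p_A^\pm$ is within $Cn^{-\gamma}$ of $[c_2,c_1]$.

**Service-level test.** On the $N_R$-grid, require the pair estimate of $\operatorname{avg}u_A^2$ to be at most $R^2n^{-2\gamma}$. By (5), its variance is at most $C(\operatorname{avg}u_A^2/n+N_R/n^2)$. By (13), the test passes with probability $1-o(1)$ on the good event. It passes with probability $o(1)$ if $\operatorname{avg}u_A^2>2R^2n^{-2\gamma}$.

Suppose $\operatorname{avg}u_A^2\le2R^2n^{-2\gamma}$. By Jensen's inequality, the same bound holds on every coarser grid. For each $T$, at most a fraction $2(R/T)^2$ of the cells then have $|u_A|>Tn^{-\gamma}$. By (2), every other bad cell has $p_A\le n^{-\gamma}$.

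It remains to certify, for each $T$ and each sign, that the fraction of cells with $p_A\le n^{-\gamma}$ is $O((R/T)^2)$.

**Density test when $n'T/N_T\ge\ell^2$.** Require every cell to have at least $(c_2/2)n'T/N_T$ test points in the window. If some $p_A\le n^{-\gamma}$, Markov's inequality bounds the probability of passing by $Cn^{-\gamma}$. On the good event, the Poisson lower tail bounds the probability of failing by $N_Te^{-c\ell^2}$.

**Density test when $n'T/N_T<\ell^2$.** Write $T=t_ne^{-y}$, so that $-O(\log\ell)\le y\le y_0$. Take
$$k=1+\lfloor(y_0-y)/\vartheta\rfloor=O(\sqrt\ell),\qquad\text{so that}\qquad C^{-k}\le\delta_k\le4(R/T)^2 .$$
Build $\psi$ from $Q_k$, and require $\hat V=\operatorname{avg}\psi(K_A)\le3\delta_k$. Its mean is $V=\operatorname{avg}e^{-\lambda p_A}Q_k(p_A)$.

By Lemma 1(i), the coefficients of $Q_k$ are at most $C^k=n^{o(1)}$ in absolute value, and $(1+p)^{2k}\le C^k(1+Q_k(p))$ for $p\ge0$. The identity in (4) therefore gives
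$$\operatorname{Var}\hat V\le(Ck/\lambda)^{2k}(1+V)/N_T .$$
Now $\log(1/\lambda)\le(1+D)y_++O(1)$ and $y_+(y_0-y)\le y_0^2/4$. Uniformly in $T$,
$$2k\log(Ck/\lambda)\le\frac{(1+D)y_0^2}{2\vartheta}+o(\ell)=(1-\varepsilon)^2\frac{D\ell}{1+D}+o(\ell).$$
On the other hand, $\log N_T=D\ell/(1+D)+o(\ell)$. Hence $\operatorname{Var}\hat V\le n^{-c}(1+V)$ for some $c>0$.

On the good event, $V\le\delta_k+C^kn^{-\gamma}\le2\delta_k$, so the test fails with probability at most $n^{-c+o(1)}$. Under any law with $V>4\delta_k$, it passes with probability at most $n^{-c+o(1)}$.

Finally, $e^{-\lambda p}Q_k(p)\ge1/2$ on $[0,n^{-\gamma}]$ for large $n$. Thus $V\le4\delta_k$ limits the fraction of cells with $p_A\le n^{-\gamma}$ to $32(R/T)^2$.

**The ball.** Take a union bound over the $O(\ell)$ tests. Outside an event of probability $o(1)$, uniformly over the laws considered, passing all tests implies
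$$\mu\{|b-\tilde b|>2T\}\le C(R/T)^2\qquad\text{for every }T\text{ in the list}.$$
The largest $T$ is bounded away from zero and $|b-\tilde b|\le2$. Summing over the dyadic levels therefore gives $\|b-\tilde b\|_2\le C'R\sqrt\ell$.

Return the center $\tilde b$ with this radius if all tests pass, and with radius two otherwise. For large $n$ the ball is valid, and on $\mathcal Q(0)$ all tests pass with probability tending to one. Hence $R_n\le C'\sqrt\ell\,t_ne^{-(1-\varepsilon)a\sqrt\ell}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
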